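# First-Order Adaptive Sampling for Arbitrary Monotone Norms: A Sharp Threshold at $k\log^* k$ Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling builds a $k$-clustering, or a shortlist for a $k$-committee election, by repeatedly drawing a poorly served agent and opening a center nearby. We ask whether one parameter-free rule works for *every* monotone norm of the agents' costs in a metric space, symmetric or not.

We analyze the rule that draws an agent with probability proportional to its cost times its coordinate in a subgradient of the norm. For every fixed non-integer $\tau>1$, the worst-case expected approximation ratio after $\lfloor\tau k\rfloor$ iterations is $\Theta(\log^{(\lfloor\tau\rfloor-1)}k)$, an iterated logarithm. Thus it is $\Theta(k)$ between $k$ and $2k$ centers, $\Theta(\log k)$ between $2k$ and $3k$ centers, and so on. For fixed $\delta\in(0,1)$, the ratio is bounded after $(1+\delta)k\log^*k$ iterations and unbounded after $(1-\delta)k\log^*k$. The lower bounds hold for every algorithm that sees only the distances to its own centers and subgradients at its current cost vectors.

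For fixed $\delta$ and $k\ge 6/\delta$, we deduce a constant-factor bicriteria approximation with $(1+\delta)k$ centers for every monotone norm. It takes $O(nk\log^*k)$ time and $O(k\log^*k)$ subgradient evaluations. For $\mathrm{Top}_\ell$ norms, we show that $(1+\delta)k$ iterations of the rule already suffice.

## 1 Introduction

One way to choose representatives for a population is to add them one at a time, each time listening to a random agent who is badly served so far. For $k$-median, the agent is drawn with probability proportional to its distance from the current centers, and for $k$-means this distance is squared. This is *adaptive sampling* [2, 3]. It reaches a constant approximation with $O(k)$ centers. It also reads only one distance per agent for each center, which suits elections in which distances must be elicited.

The correct bias depends on the objective. Pulyassary and Swamy [12] studied committee election under the $\mathrm{Top}_\ell$ objective, the sum of the $\ell$ largest costs. They showed that the $k$-median rule fails for $\ell=1$. They repaired it by drawing agent $j$ with probability proportional to $(d(j,S)-2t)^+$, where $S$ is the current center-set and $t$ is a guess for the $\ell$-th largest cost in an optimal solution. To find $t$, they estimate the optimum separately and try several guesses. They have since extended adaptive sampling to all monotone *symmetric* norms [13].

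Symmetry rules out many objectives of interest in an election. Agents may have different priorities, or we may wish to protect the worst-off among several groups. This leads to our question: *is there a single sampling rule, requiring no guess, that works for every monotone norm, and how many centers does it need?*

An instance consists of a set $\mathcal C$ of $n$ agents and a finite set $A$ of alternatives, a metric $d$ on $\mathcal C\cup A$, an integer $k$, and a norm $f$ on $\mathbb R^{\mathcal C}$. The norm is *monotone*: $f(x)\le f(y)$ whenever $0\le x\le y$. A center-set $S\subseteq A$ induces the cost vector $d(\mathcal C,S)=(d(j,S))_{j\in\mathcal C}$. We write
$$\mathrm{cost}(S)=f(d(\mathcal C,S)),\qquad \mathit{OPT}=\min_{|S|\le k}\mathrm{cost}(S).$$

### 1.1 Our contributions

If $w$ is a nonnegative subgradient of $f$ at the current cost vector $x$, then $f(x)=\sum_jw_jx_j$. So we can draw agent $j$ with probability $w_jx_j/f(x)$ and open its nearest alternative. We call this *subgradient sampling*. For $\ell_1$ and $\ell_2$ it is the $k$-median and $k$-means rule respectively, and for $\ell_\infty$ it is farthest-first traversal [9]. For $\mathrm{Top}_\ell$ it is the $k$-median rule restricted to the $\ell$ farthest agents.

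Our main result determines the worst-case performance of this rule. Let $\lg z=\max\{1,\log_2z\}$, and let $\lg^{(r)}$ be its $r$-fold iterate, with $\lg^{(0)}k=k$. Let $\log^*k$ be the least $r\ge1$ with $\lg^{(r)}k=1$. Let $\Gamma(k,T)$ be the supremum of $\mathbb E[\mathrm{cost}]/\mathit{OPT}$ after $\lfloor T\rfloor$ iterations, over all instances and choices of subgradients.

**Theorem 1.1.** *As $k\to\infty$, the following hold, with constants depending only on $\tau$ or $\delta$.*

*(a) For every fixed non-integer $\tau>1$, we have $\Gamma(k,\tau k)=\Theta(\lg^{(\lfloor\tau\rfloor-1)}k)$.*

*(b) For every fixed $\delta\in(0,1)$, we have $\Gamma(k,(1+\delta)k\log^*k)=O(1)$ and $\Gamma(k,(1-\delta)k\log^*k)\to\infty$.*

*The lower bounds hold for every first-order algorithm (Definition 4.1), even when $A=\mathcal C$.*

Table 1 compares our bounds with earlier ones.

| Objective | Centers sampled | Approximation ratio | Source |
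|---|---|---|---|
| $\mathrm{Top}_\ell$, given a good guess $t$ | $O(k)$ | $O(1)$ | [12] |
| Monotone symmetric norm | $O(k)$ | $O(1)$ | [13] |
| $\mathrm{Top}_\ell$, no guess | $(1+\delta)k$ | $O(1/\delta^2)$ | Theorem 3.3 |
| Any monotone norm | $\tau k$ | $\Theta(\lg^{(\lfloor\tau\rfloor-1)}k)$ | Theorem 1.1(a) |
| Any monotone norm | $(1+\delta)k\log^*k$ | $O(1)$ | Theorem 1.1(b) |

*Table 1: Guarantees for adaptive sampling. Ours hold in expectation, for fixed $\delta\in(0,1)$, fixed non-integer $\tau>1$, and large $k$.*

We give two applications. First, for fixed $\delta$ and $k\ge6/\delta$, the sample can be pruned to $(1+\delta)k$ centers at a constant-factor loss. The whole algorithm takes $O(nk\log^*k)$ time and $O(k\log^*k)$ subgradient evaluations (Theorem 5.1).

Second, we obtain mechanisms that elect at most $k$ alternatives with constant expected distortion and use no ordinal information besides top choices (Theorem 6.1). For a general monotone norm, the mechanism asks $O(k\log^*k)$ value queries per agent and takes time exponential in $k$. For $\mathrm{Top}_\ell$, it asks $2k+3$ queries per agent and takes polynomial time. We have not optimized the constants in any of these results.

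**Technical contributions and overview.** The standard analysis of adaptive sampling shows that a typical sample makes its optimal cluster cheap for good. This fails for general norms. The subgradient may favor the outliers of a cluster, and it may change completely between iterations.

What survives is a relative guarantee. If the current cost is $F\cdot\mathit{OPT}$, a typical sample reduces the costs in its cluster to their optimal values plus a $1/F$ fraction of their current values, up to constant factors. These leftover fractions are dominated by one vector of norm $O(\mathit{OPT})$ for each dyadic range that $F$ passes through. So a round of slightly more than $k$ samples takes the ratio from $F$ to $O(\min\{k,\log F\})$.

The lower bound shows that the leftovers can really add up. Its norm alternates maxima and averages along a tree. The subgradient sees the next layer of a cluster only after the current layer has been hit, and each extra layer costs one exponential in the number of clusters.

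### 1.2 Related work

Arthur and Vassilvitskii [3] introduced $k$-means++. Aggarwal et al. [2] proved the bicriteria guarantee with $O(k)$ centers, which was later sharpened in [14, 11]. Like [2], we count the samples that make progress on an optimal cluster.

The closest work is that of Pulyassary and Swamy [12, 13]. Besides their bicriteria result for symmetric norms, [13] gives an $O(\log k)$-approximation for $\mathrm{Top}_\ell$. For symmetric norms, their $O(k)$ bound on the number of centers is better than our general bound before pruning. We prove no upper bound for sampling exactly $k$ centers.

The idea of weighting distances by a subgradient is due to Abbasi et al. [1]. They draw points in this way, from a suitable subset, inside an approximation scheme for monotone norms. Their scheme maintains $k$ centers, takes time exponential in $k$, and requires a structured metric. To our knowledge, the distribution has not been analyzed as a seeding rule in general metrics.

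With exactly $k$ centers, symmetric norms admit constant-factor approximations [6]. General monotone norms do not, under standard complexity assumptions [4, 8]. With $(1+\delta)k$ centers, a constant factor follows from solving a convex relaxation and filtering [10] (see also [8]). The new feature of Theorem 5.1 is therefore its running time.

Value queries for committee election were studied in [5, 12]. The sampling mechanisms of [12] ask each agent $\widetilde O(k\log\min\{\ell,n/\ell\})$ queries when $A=\mathcal C$, and $O(k\log\ell)$ queries in general. Theorem 6.1 removes these logarithmic factors. It is incomparable to the $O(\log k\log n)$ per-agent bound of [12], which uses full rankings.

## 2 Preliminaries

Let $\mathit{top}(j)$ be an alternative nearest to agent $j$. We set $d(j,\varnothing)=\Delta$, where $\Delta>0$ is an upper bound on all distances.

Fix an optimal solution $S^*$. It partitions $\mathcal C$ into at most $k$ *clusters*, according to the nearest center in $S^*$. Let $o=d(\mathcal C,S^*)$. If $i$ and $j$ are in the same cluster and $x=d(\mathcal C,S)$ for any $S$, the triangle inequality gives
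$$d(i,\mathit{top}(j))\le o_i+2o_j\qquad\text{and}\qquad x_j\le x_i+o_i+o_j.\tag{1}$$

A *supporting vector* of $f$ at $x\ge0$ is a vector $w\ge0$ with $\langle w,x\rangle=f(x)$ and $\langle w,y\rangle\le f(y)$ for all $y\ge0$. By monotonicity, the positive part of any subgradient is one. We assume an oracle that returns a supporting vector at any given point. To *draw an agent from* $x\ne0$ means to call the oracle at $x$ and choose $j$ with probability $w_jx_j/f(x)$.

**Lemma 2.1.** *If $j$ is drawn from $x$, then for all $y\ge0$ and $\eta>0$,*
$$\Pr[y_j\ge\eta x_j]\le \frac{f(y)}{\eta f(x)}.$$

*Proof.* The sum of $w_jx_j$ over the agents with $y_j\ge\eta x_j$ is at most $\langle w,y\rangle/\eta\le f(y)/\eta$. ∎

All our bounds in expectation use the next lemma.

**Lemma 2.2.** *Consider a random process with $k+s$ iterations, where $s\ge3$, and let $\gamma=1+k/s$. Let $Z\ge0$ be a random variable and let $B\ge0$. Suppose that for every $\lambda>B$ we can declare some iterations wasted so that:*

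*(i) given the past, each iteration is wasted with probability at most $\sqrt{B/\lambda}$;*

*(ii) if $Z>\lambda$, then at least $s$ iterations are wasted.*

*Then $\mathbb E[Z]\le3e^2\gamma^2B$.*

*Proof.* Let $B'=e^2\gamma^2B$. For $\lambda>B'$, a union bound over sets of $s$ iterations gives
$$\Pr[Z>\lambda]\le\binom{k+s}{s}(B/\lambda)^{s/2}\le(B'/\lambda)^{s/2}\le(B'/\lambda)^{3/2}.$$
Hence $\mathbb E[Z]\le B'+\int_{B'}^\infty(B'/\lambda)^{3/2}\,d\lambda=3B'$. ∎

## 3 Adaptive sampling for monotone norms

> **Algorithm 1: Subgradient sampling**
>
> **Input:** an initial center-set $S_0$, empty by default.
>
> For $t=0,1,2,\dots$:
> 1. Let $x^t=d(\mathcal C,S_t)$. If $x^t=0$, set $S_{t+1}=S_t$ and skip step 2.
> 2. Draw $j$ from $x^t$, and set $S_{t+1}=S_t\cup\{\mathit{top}(j)\}$.

The algorithm does not use $k$. It does not use $\Delta$ either, since supporting vectors are invariant under scaling the point.

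**Theorem 3.1.** *Let $f$ be any monotone norm, let $r\ge1$ and $s\ge3$ be integers, and let $\gamma=1+k/s$. Then*
$$\mathbb E[\mathrm{cost}(S_{r(k+s)})]\le O(\gamma^2\log(2\gamma))\cdot\lg^{(r-1)}(k)\cdot\mathit{OPT},$$
*where the implied constant is absolute.*

### 3.1 Analysis of Algorithm 1: Proof of Theorem 3.1

If $\mathit{OPT}=0$, then by (1) every draw brings a new cluster to cost zero, so $k$ iterations suffice. For the rest of Section 3, we scale so that $\mathit{OPT}=1$. Write $F_t=f(x^t)$. Both $x^t$ and $F_t$ are non-increasing in $t$.

The following lemma describes one round of $k+s$ iterations.

**Lemma 3.2.** *Start from any $S_0$, and let $m=\min\{k,\ 1+\log_2(1+F_0)\}$. For $s\ge3$ and $\gamma=1+k/s$, we have $\mathbb E[F_{k+s}]\le1000\gamma^2m$.*

*Proof.* Fix $\lambda>44m$ and let $\theta=\sqrt{\lambda/(11m)}$. Note that $1\le\theta\le\lambda/2$.

Call iteration $t$ *live* if $F_t>\lambda$. Call its sample $j$ *accurate* if $o_j\le\theta x^t_j/F_t$. Initially all clusters are unmarked. A live iteration whose sample is accurate and lies in an unmarked cluster *marks* that cluster. Every other live iteration is wasted.

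If $F_{k+s}>\lambda$, then all $k+s$ iterations are live and at most $k$ of them mark a cluster. So condition (ii) of Lemma 2.2 holds. We now bound the probability that a live iteration is wasted.

By Lemma 2.1 with $y=o$ and $\eta=\theta/F_t$, the sample is inaccurate with probability at most $1/\theta$.

Next, suppose that a cluster was marked in iteration $t$ by the sample $j$, and let $i$ be any agent in it. With $\eta=\theta/F_t\le1/2$, accuracy and (1) give $o_j\le\eta(x^t_i+o_i+o_j)$. Hence $o_j\le2\eta x^t_i+o_i$. Since $\mathit{top}(j)$ is open from then on, (1) yields
$$x^{t'}_i\le3o_i+4\theta\,\frac{x^t_i}{F_t}\qquad\text{for all }t'>t.\tag{2}$$

Group the live iterations into *phases* according to the value of $\lfloor\log_2(F_0/F_t)\rfloor$. Live iterations have $F_t>1$, so there are at most $1+\log_2(1+F_0)$ phases. For a phase $h$ whose first iteration is $t_h$, put $u^h=x^{t_h}/F_{t_h}$, so that $f(u^h)=1$. Every iteration $t$ of this phase has $x^t\le x^{t_h}$ and $F_t\ge F_{t_h}/2$. Therefore $x^t/F_t\le2u^h$.

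Now consider a live iteration $t'$. Let $H$ be the set of phases in which some cluster was marked before $t'$. There are at most $k$ marks, so $|H|\le m$. The vector
$$y=3o+8\theta\sum_{h\in H}u^h$$
is determined by the past and satisfies $f(y)\le3+8\theta m\le11\theta m$. By (2), we have $y_i\ge x^{t'}_i$ for every agent $i$ in a marked cluster. By Lemma 2.1, the sample lies in a marked cluster with probability at most $11\theta m/\lambda=1/\theta$.

So an iteration is wasted with probability at most $2/\theta=\sqrt{44m/\lambda}$. Lemma 2.2 with $B=44m$ gives $\mathbb E[F_{k+s}]\le132e^2\gamma^2m\le1000\gamma^2m$. ∎

*Proof of Theorem 3.1.* Let $K=1000\gamma^2$ and $a_r=\mathbb E[F_{r(k+s)}]$. Lemma 3.2 gives $a_1\le Kk$. Applying it conditionally to each later round, and using Jensen's inequality, gives
$$a_{r+1}\le K(1+\log_2(1+a_r)).$$
Let $K'=2K\log_2K$. As $K\ge1000$, we have $K(3+\log_2K')\le K'$. If $a_r\le K'z$ with $z\ge1$, then
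$$a_{r+1}\le K(2+\log_2K'+\log_2z)\le K'\lg z.$$
By induction, $a_r\le K'\lg^{(r-1)}k$. ∎

### 3.2 The $\mathrm{Top}_\ell$ objective: one round suffices

For $\mathrm{Top}_\ell$, we can replace the sum over phases by a single vector that does not depend on the execution. The truncation $(o_i-t)^+$ of [6, 12] reappears here, but only in the analysis.

**Theorem 3.3.** *If $f=\mathrm{Top}_\ell$ and $s\ge3$, then $\mathbb E[\mathrm{cost}(S_{k+s})]\le1500(1+k/s)^2\cdot\mathit{OPT}$.*

*Proof.* Let $C(i)$ be the cluster of agent $i$, and define
$$a_i=\frac1\ell+\frac1{|C(i)|}\sum_{j\in C(i)}\Bigl(o_j-\frac1\ell\Bigr)^+.$$
Since $f(o)=1$, fewer than $\ell$ entries of $o$ exceed $1/\ell$. Hence $f(a)\le1+\sum_j(o_j-1/\ell)^+\le2$.

Fix $\lambda>64$, and let $\theta=\sqrt\lambda$ and $Y=\{j:o_j>\theta a_j\}$. The set $Y$ is small in two ways.

- Every $j\in Y$ has $o_j>\theta/\ell$. So $|Y|<\ell$, and then $f(o)=1$ gives $|Y|\le\ell/\theta$.
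- For every cluster $C$, Markov's inequality applied to the values $(o_j-1/\ell)^+$ gives $|Y\cap C|\le|C|/\theta$.

So the numbers $v_i=\theta|Y\cap C(i)|/|C(i)|$ lie in $[0,1]$ and sum to at most $\ell$. It follows that $\langle v,z\rangle\le f(z)$ for all $z\ge0$.

As before, an iteration is live if its cost exceeds $\lambda$. A live iteration marks an unmarked cluster if its sample lies in that cluster and outside $Y$. Every other live iteration is wasted. Condition (ii) of Lemma 2.2 again holds.

Consider a live iteration with cost vector $x$ and cost $F$. Let $z_i=\min_{j\in C(i)}(x_j+o_j)$. Then $z$ is constant on clusters and $f(z)\le F+1$. Also $x\le o+z$ by (1). Therefore
$$\theta\sum_{j\in Y}z_j=\langle v,z\rangle\le F+1.$$
So the restriction of $x$ to $Y$ has norm at most $1+(F+1)/\theta$. By Lemma 2.1, the sample lies in $Y$ with probability at most $1/F+2/\theta\le3/\theta$.

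By (1), every agent $i$ in a marked cluster has $x_i\le o_i+2\theta a_i$. Since $f(o+2\theta a)\le5\theta$, the sample lies in a marked cluster with probability at most $5\theta/\lambda=5/\theta$.

An iteration is thus wasted with probability at most $8/\theta=\sqrt{64/\lambda}$. Lemma 2.2 with $B=64$ completes the proof, as $192e^2<1500$. ∎

## 4 A matching lower bound for first-order algorithms

We now show that no other use of the same information does better.

**Definition 4.1.** A *first-order algorithm* starts with $S=\varnothing$. In each iteration, it receives $d(\mathcal C,S)$ and a supporting vector of $f$ at this point. It then opens one alternative and learns the distances from all agents to that alternative. Its choice may be any randomized function of $k$, $\mathit{OPT}$, the top choices, and everything it has received.

Algorithm 1 is first-order. So is the thresholded rule of [12], with $t$ chosen from this information.

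**Theorem 4.2.** *Let $R\ge2$ be an integer with $\lg^{(R-2)}k\ge32$, and let $T\ge0$ be an integer. For every first-order algorithm, there are an instance with $A=\mathcal C$ and an oracle for which the expected cost after $T$ iterations is at least*
$$\frac1{256}\Bigl(1-\frac{T}{R(k-\sqrt k)}\Bigr)\cdot\lg^{(R-2)}(k)\cdot\mathit{OPT}.$$

We first derive the main theorem.

*Proof of Theorem 1.1.* For (a), let $r=\lfloor\tau\rfloor$. Apply Theorem 3.1 with $s=\lfloor(\tau/r-1)k\rfloor$, and Theorem 4.2 with $R=r+1$.

For the upper bound in (b), take $r=\log^*k$ and $s=\lfloor\delta k\rfloor$, and note that $\lg^{(r-1)}k\le2$. For the lower bound, take $R=\lfloor(1-\delta/2)\log^*k\rfloor$. The bracket in Theorem 4.2 then tends to a positive constant. Also $\lg^{(R-2)}k\to\infty$, because $\log^*k-R\to\infty$. ∎

### 4.1 The construction

We may assume that $T\le Rk$, since otherwise the bound is negative.

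**Parameters.** Let $V=\lfloor k/4\rfloor$ if $R=2$, and $V=\lfloor\lg^{(R-2)}(k)/32\rfloor$ otherwise. In both cases $V\ge\lg^{(R-2)}(k)/64$. Set $V_R=V$, and for $i=R-1,\dots,1$ define
$$L_i=4V_{i+1},\qquad\mu_i(b)=2^{b+1}V_{i+1}\quad(1\le b\le L_i),\qquad V_i=\mu_i(L_i).$$

Consider the tree whose root has depth $1$, whose leaves have depth $R$, and in which each node of depth $i<R$ has $L_i$ ordered children. It has $k_0=L_1\cdots L_{R-1}$ leaves. Take a forest of $\lfloor k/k_0\rfloor$ copies of this tree, and let $k'$ be its number of leaves.

**Claim 4.3.** *We have $k-\sqrt k\le k'\le k$.*

*Proof.* If $R=2$, then $k-3\le k_0\le k$ and $k\ge32$, so the claim holds.

Let $R\ge3$. It suffices to show that $k_0\le\sqrt k$. Since $L_iV_{i+1}\le V_i$, we have $L_2\cdots L_{R-1}\le V_2$, and so $k_0\le4V_2^2$. Also $V_i\le2^{6V_{i+1}}$, which gives $32V_i\le2^{32V_{i+1}}$. Starting from $32V_R\le\lg^{(R-2)}k$, downward induction gives $32V_3\le\log_2k$. Thus $k_0^2\le2^{4+24V_3}\le2^{32V_3}\le k$. ∎

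**The metric.** Each leaf $c$ will be a cluster. Let $b_1,\dots,b_{R-1}$ be the child indices on the path to $c$. Define
$$\rho_{c,0}=1,\qquad\rho_{c,i}=\rho_{c,i-1}/\mu_i(b_i)\quad(1\le i<R),\qquad\rho_{c,R}=\rho_{c,R-1}/V.$$

Let $M=2Rk$. Cluster $c$ consists of $R$ *layers*. Layer $i$ has $M^{R-i}$ agents, one of which is a *special* agent $p_{c,i}$. Distinct agents in layers $i$ and $i'$ of cluster $c$ are at distance $\rho_{c,\min\{i,i'\}}$. Agents in different clusters are at distance $1$. This is an ultrametric. We take $A=\mathcal C$ and $\Delta=1$.

**The norm.** For a node $v$ of depth $i$, let
$$g_v(x)=\max_{c\text{ below }v}\frac{|x(p_{c,i})|}{\rho_{c,i}},$$
where a leaf counts as being below itself. Put $h_v=g_v$ if $v$ is a leaf. Otherwise, writing $vb$ for the $b$-th child of $v$, put
$$h_v=\max\Bigl\{g_v,\ \frac1{L_i}\sum_{b=1}^{L_i}h_{vb}\Bigr\}.$$
Let $h$ be the average of $h_v$ over the roots, and let $f(x)=h(x)+\|x\|_1/n$. Then $h$ is a monotone seminorm and $f$ is a monotone norm.

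The oracle returns $w+\frac1n\mathbf 1$. Here $w$ is a supporting vector of $h$, chosen as a fixed function of the costs of the special agents. It vanishes on all other agents, since $h$ does not depend on them.

Opening every $p_{c,R}$ makes each $g_v$ at most $1$, and all distances are at most $1$. Hence $\mathit{OPT}\le2$.

### 4.2 Analysis: Proof of Theorem 4.2

Given a center-set with cost vector $x$, let the *level* $a_c$ of cluster $c$ be the deepest layer containing a center, or $0$ if there is none. Then
$$x(p_{c,i})\le\rho_{c,\min\{i,a_c\}},\qquad\text{with equality if }i>a_c.\tag{3}$$
Let $z^i$ be the vector that equals $\rho_{c,i}$ throughout each cluster $c$.

**Claim 4.4.** *If $v$ has depth $i$, then $h_v(z^{i-1})\le V_i$.*

*Proof.* We use downward induction on $i$. For a leaf, the value is $V$. For $i<R$, we have $g_v(z^{i-1})=V_i$. Below the child $vb$ we have $z^{i-1}=\mu_i(b)z^i$, so $h_{vb}(z^{i-1})\le\mu_i(b)V_{i+1}$. The average over the children is therefore at most $2V_i\cdot V_{i+1}/L_i=V_i/2$. ∎

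The key property is that the oracle looks only one layer ahead.

**Lemma 4.5.** *For any center-set, every supporting vector $w$ of $h$ at its cost vector $x$ has $w(p_{c,i'})=0$ whenever $i'\ge a_c+2$.*

*Proof.* Walk from the root towards $c$. Stop at the first node $v$, of depth $i$ say, that has a cluster of level at most $i-1$ below it. Then $i\le a_c+1<i'\le R$. As $v$ is the first such node, every cluster below $v$ has level at least $i-1$.

Let $b^*$ be the largest index such that some cluster below $vb^*$ has level exactly $i-1$. By (3), $g_v(x)\ge\mu_i(b^*)$.

Each $h_{vb}$ depends only on special agents in layers $i+1,\dots,R$ of clusters below $vb$. By (3), on these agents we have $x\le z^{i-1}=\mu_i(b)z^i$ for every $b$, and $x\le z^i$ if $b>b^*$. Claim 4.4 now gives
$$\frac1{L_i}\sum_bh_{vb}(x)\le\frac{V_{i+1}}{L_i}\sum_{b\le b^*}\mu_i(b)+V_{i+1}\le\frac{\mu_i(b^*)}2+\frac{\mu_i(b^*)}4<g_v(x).$$

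The coordinate $j=p_{c,i'}$ enters $h$ only through the average on the left. Thus $h(x+\varepsilon e_j)=h(x)$ for small $\varepsilon>0$. Since $\langle w,x+\varepsilon e_j\rangle\le h(x+\varepsilon e_j)=\langle w,x\rangle$, we get $w_j=0$. ∎

*Proof of Theorem 4.2.* Permute the names of the agents within each cluster uniformly at random, and fix the algorithm's random choices. At all times, reveal the following to the algorithm:

- the partition into clusters, with their positions in the forest;
- for each cluster $c$, the identities of all agents in layers $1,\dots,a_c$;
- for each cluster $c$ with $a_c<R$, the identity of $p_{c,a_c+1}$.

Call the remaining agents *hidden*.

The revealed information determines everything the algorithm has received. Indeed, $\mathit{OPT}$ does not depend on the names, and each agent is its own top choice. Each open center is equidistant from all hidden agents of any given cluster. By Lemma 4.5, every vector $w$ used so far vanishes on hidden agents. Consequently, given the history, the hidden agents of each cluster are in uniformly random order.

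Opening a revealed agent raises one level by at most one. Suppose instead that the algorithm opens a hidden agent of a cluster of level $a$. This cluster has $M^{R-a-1}-1$ hidden agents in layer $a+1$, and $(M^{R-a-1}-1)/(M-1)$ agents in deeper layers. So the level rises by more than one with probability $1/M$.

With probability at least $1-T/M\ge1/2$, this never happens. In that case $\sum_ca_c\le T$, so at most $T/R$ clusters have level $R$. Every other cluster has $g_c(x)\ge V$ by (3). Since $h$ is at least the average of $g_c$ over all leaves, the cost is at least $V(1-T/(Rk'))$.

By averaging, some naming has expected cost at least half of this. The theorem follows from Claim 4.3, $\mathit{OPT}\le2$, and $V\ge\lg^{(R-2)}(k)/64$. ∎

## 5 Reducing the number of centers

Although $k\log^*k$ centers must be sampled, they need not all be kept.

**Theorem 5.1.** *Fix $\delta\in(0,1]$ and let $k\ge6/\delta$. Suppose that any distance in $\mathcal C\cup A$, and any $\mathit{top}(j)$, can be read in constant time. For every monotone norm, we can compute at most $(1+\delta)k$ centers of expected cost $O(\mathit{OPT})$, using $O(nk\log^*k)$ time and $O(k\log^*k)$ oracle calls. The constants depend only on $\delta$.*

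We close centers and send their agents to a neighboring center, as in [7]. The centers that are expensive to close are identified by sampling. In this section, center-sets are lists that may contain repeats. Each iteration of Algorithm 1 appends exactly one entry, repeating an old one if necessary. This makes all sizes deterministic.

For $a\in S$, let $\mathit{nb}(a)$ be the nearest other entry of $S$. Let $\pi(j)$ be the entry nearest to agent $j$. For $Q\subseteq S$, define
$$u^Q_j=\begin{cases}d(\pi(j),\mathit{nb}(\pi(j)))&\text{if }\pi(j)\in Q,\\0&\text{otherwise.}\end{cases}$$

> **Algorithm 2: Shrink**
>
> **Input:** a list $S$ of $k+\xi$ centers, where $\xi\ge6$.
> 1. Set $Q=S$ and $s=\lfloor\xi/2\rfloor$.
> 2. Repeat $k+s$ times: if $u^Q\ne0$, draw $j$ from $u^Q$ and remove $\pi(j)$ from $Q$.
> 3. Choose $Q'\subseteq Q$ of size $\lceil\xi/6\rceil$ such that $\mathit{nb}(a)\notin Q'$ for all $a\in Q'$.
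> 4. Return $S\setminus Q'$.

Step 3 is feasible. In the graph with edges $\{a,\mathit{nb}(a)\}$, no subgraph has more edges than vertices, so the graph can be greedily 3-colored. Since $|Q|\ge\xi/2$, some color class contains at least $\lceil\xi/6\rceil$ members of $Q$.

**Lemma 5.2.** *The output of Algorithm 2 has expected cost at most $46(1+k/s)^2(\mathrm{cost}(S)+\mathit{OPT})$.*

*Proof.* Let $x=d(\mathcal C,S)$. The output has cost vector at most $x+u^Q$, so it suffices to bound $f(u^Q)$.

Let $S^\circ$ contain one nearest entry of $S$ for each optimal center, so that $|S^\circ|\le k$. Let $a\notin S^\circ$, and let $c^*$ be the optimal center nearest to $a$. Some other entry of $S$ is at least as close to $c^*$ as $a$ is. Hence $d(a,\mathit{nb}(a))\le2d(a,S^*)$. With $y=2(x+o)$, it follows that $u^Q_j\le y_j$ whenever $\pi(j)\notin S^\circ$.

Fix $\lambda>f(y)$. Call a repetition of step 2 wasted if it starts with $f(u^Q)>\lambda$ and removes an entry outside $S^\circ$. By Lemma 2.1, this has probability at most $f(y)/\lambda\le\sqrt{f(y)/\lambda}$. If $f(u^Q)>\lambda$ at the end, then all $k+s$ repetitions removed distinct entries, and at least $s$ of them were wasted.

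Lemma 2.2 gives $\mathbb E[f(u^Q)]\le6e^2(1+k/s)^2(\mathrm{cost}(S)+\mathit{OPT})$, and $6e^2<45$. ∎

*Proof of Theorem 5.1.* The algorithm has three stages.

1. Run Algorithm 1 for $2k\log^*k$ iterations.
2. While $|S|>25k$, run Algorithm 2 and then $2k$ further iterations of Algorithm 1.
3. While $|S|>(1+\delta)k$, run Algorithm 2.

If $\mathit{OPT}=0$, the cost is zero after stage 1 and stays zero by Lemma 5.2. So let $\mathit{OPT}=1$. After stage 1, the expected cost is $O(1)$ by Theorem 3.1.

By Lemmas 5.2 and 3.2 and Jensen's inequality, one pass through stage 2 takes an expected cost $\alpha$ to at most $4000(1+\log_2(185+184\alpha))$. This function is increasing and sublinear. So the expected cost stays below an absolute constant, however many passes are made.

Stage 3 calls Algorithm 2 at most $O(\log(2/\delta))$ times, each time with $1+k/s=O(1/\delta)$. It therefore loses a factor that depends only on $\delta$.

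*Running time.* Write $\xi=|S|-k$. A pass through stage 2 replaces $\xi>24k$ by at most $5\xi/6+2k\le11\xi/12$. A pass through stage 3 replaces $\xi$ by at most $5\xi/6$. A pass takes $O(|S|)$ oracle calls. It takes $O(n|S|)$ time, because $S$ has at most $n$ distinct entries. The sizes $|S|$ sum to $O(k\log^*k)$ over all passes. ∎

## 6 Constant-factor distortion mechanisms

We return to committee election. The norm is public, the metric is unknown, and a *value query* asks agent $j$ for $d(j,a)$. A mechanism must return at most $k$ alternatives. Its expected distortion is the worst-case ratio of its expected cost to $\mathit{OPT}$. We do not assume that $A=\mathcal C$.

**Theorem 6.1.** *The following can be achieved using only the agents' top choices and value queries.*

*(a) For every monotone norm: expected distortion $O(1)$, with $O(k\log^*k)$ queries per agent and computation exponential in $k$.*

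*(b) For $\mathrm{Top}_\ell$ and any integer $s\ge3$: expected distortion $O((1+k/s)^2)$, with $k+s$ queries per agent and polynomial computation.*

*Proof.* Run Algorithm 1, asking every agent for its distance to each new center. This costs one query per agent per iteration. For (a), use $(2k+3)\log^*k$ iterations, and for (b), use $k+s$. At the end, we know all distances between $\mathcal C$ and the sampled set $S$.

We finish as in [12]. Replacing each optimal center by its nearest member of $S$ gives a committee in which agent $j$ pays at most $2o_j+d(j,S)$. So $S$ contains a committee of cost at most $2\,\mathit{OPT}+\mathrm{cost}(S)$.

For (a), find the best committee within $S$ by enumeration. For (b), run the polynomial-time constant-factor approximation algorithm for $\mathrm{Top}_\ell$ clustering of [6], with clients $\mathcal C$ and facilities $S$. The bounds follow from Theorems 3.1 and 3.3. ∎

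## 7 Conclusions

One parameter-free sampling rule handles every monotone norm. Each additional round of slightly more than $k$ centers takes one more logarithm of its approximation ratio. No first-order algorithm improves on this in the worst case, and the threshold for a constant ratio is $k\log^*k$ centers.

Our lower bound restricts access to the norm, and the norm it uses is not symmetric. It remains open whether $O(nk)$ distance evaluations suffice for a constant-factor bicriteria approximation for every monotone norm that is known in full. It would also be interesting to characterize the norms for which, as for $\mathrm{Top}_\ell$, one round of subgradient sampling is enough. Finally, we have not determined $\Gamma(k,\tau k)$ when $\tau$ is an integer.
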